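# Deterministic PAC-Bayesian bounds for deep networks from a single noise-resilience condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Four chapters of Nagarajan's thesis (2021) build up to one theorem: a generalization bound for deterministic, uncompressed ReLU networks that contains no product of spectral norms. We give a short proof of it. Where the original argument tracks four families of properties, we use one condition: every pre-activation, and the output margin, is large compared with its own gradient in the weights. This condition controls its own perturbation, so a single application of the PAC-Bayesian theorem suffices. The resulting bound implies the original one and drops three of its five terms. Width enters explicitly only through a logarithm.

## 1 Introduction

PAC-Bayesian theory bounds the test error of a network with noisy weights. To remove the noise, one needs to know that it has little effect on test inputs, although only training inputs can be inspected. Nagarajan and Kolter (2019) overcame this obstacle for ReLU networks. Their bound is Theorem 7.3.1 of Nagarajan (2021), which we call *the thesis*. We take it as the main theorem of the thesis, and return briefly to the other two headline results in Section 8.

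The proof occupies Chapters 4–7. It bounds the perturbations of layer norms, pre-activations, Jacobian row norms and Jacobian spectral norms. For a network of depth $D$, it then carries up to $4D$ groups of conditions from training data to test data, with a new PAC-Bayesian bound for each group. It ends with a grid over $O(D^2)$ thresholds.

Are all these conditions needed? Suppose only that each hidden pre-activation $g$ satisfies $|g|>\rho\|\nabla g\|$, with the gradient taken in the weights. Squaring and summing over the active units of a layer $h$ gives
$$\rho\,\|\nabla h\|_F\le \|h\|.$$
Noise in the next weight matrix acts on $h$ when it perturbs values, and on $\nabla h$ when it perturbs gradients. So the estimate that controls values also controls gradients, and no other condition is needed.

## 2 Background and related work

Wei and Ma (2019) add indicators of bounded layer and Jacobian norms to the loss and cover the resulting computational graph. They sketch a ReLU bound similar to that of the thesis. Ledent et al. (2021) adapt this method to convolutional networks.

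The simplest earlier route we know to bounds of this kind is the all-layer margin of Wei and Ma (2020). It avoids inverse pre-activations, which we do not. As stated, however, it does not yield the theorem of the thesis. Its explicit Jacobian bound assumes smooth activations and retains interactions among interlayer operator norms. It also multiplies the Frobenius distance from initialization by the square root of the width, even in the output-margin term. Banerjee et al. (2020) and Lemire Paquin et al. (2026) derandomize through smoothness and obtain different bounds, which involve Hessians.

We borrow the following ideas.

- Placing a stochastic loss between two deterministic margin losses goes back to Langford and Shawe-Taylor (2002) and McAllester (2003). Neyshabur et al. (2018) use it for deep networks.
- Telescoping over layers, conditioning on the noise in lower layers, and arguing from the input upward all come from the thesis.
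- Putting all conditions into one loss follows Wei and Ma (2019).
- Elsayed et al. (2018) normalize the output margin by a gradient, taken with respect to the activations.
- Centering the prior at the initialization is due to Dziugaite and Roy (2017).

**Our contributions.** The new step is Lemma 1, which shows that the gradient-normalized condition survives noise with no auxiliary condition. We use no lemma of the thesis. The external tools are the PAC-Bayesian theorem and, for one degenerate case, the Vapnik–Chervonenkis and change-of-measure inequalities. We state each where it is used.

## 3 Setup and theorem statement

**Notation.** The norm $\|\cdot\|$ of a vector, a matrix or a tuple of matrices is the Euclidean norm of all its entries. A network has weights $W=(W_1,\dots,W_D)$, each with at most $H$ rows. On input $x$, put
$$h_0=x,\qquad g_d=W_dh_{d-1},\qquad h_d=A_dg_d,\qquad A_d=\operatorname{diag}(\mathbb 1[g_d>0]).$$
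The output is $g_D$. The interlayer Jacobians are $J^{d/d}=I$ and $J^{d/k}=W_dA_{d-1}J^{d-1/k}$ for $k<d$.

The margin at $z=(x,y)$ is $g_D[y]-\max_{j\ne y}g_D[j]$, or $yg_D$ for a scalar output. Let $\mathcal L_{\mathcal D}(W)$ be the probability under $\mathcal D$ that the margin is at most zero. Let $\hat{\mathcal L}^{\gamma}_S(W)$ be the fraction of the sample $S\sim\mathcal D^m$ with margin below $\gamma$. The initialization $Z$, the margin $\gamma>0$ and the confidence $\delta\in(0,1)$ are fixed before $S$ is drawn. We assume $m\ge8$, since smaller samples are absorbed into the constant.

The thesis measures the following quantities on the training set:
$$\alpha_k=\max\Big(1,\max_S\|h_k\|\Big),\qquad \zeta_{d/k}=\max\Big(1,\max_{S,\,i}\|\mathrm{row}_i\,J^{d/k}\|\Big),\qquad \gamma_d=\min_{S,\,i}|g_d[i]|\quad(d<D).$$
Set $\gamma_D=\gamma$ and
$$\Lambda=\max_{1\le d\le D}\ \frac1{\gamma_d}\sum_{k=1}^d\zeta_{d/k}\,\alpha_{k-1}.$$

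**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$ over $S$, every $W$ with $\Lambda<\infty$ satisfies*
$$\mathcal L_{\mathcal D}(W)\le\hat{\mathcal L}^{\gamma}_S(W)+C\sqrt{\frac{D^2\Lambda^2\|W-Z\|^2\ln(DHm)+\ln(m/\delta)}{m}}.\tag{1}$$
*If $\|W-Z\|\ge\gamma\sqrt m\,2^{-m}$, then $D^2$ can be replaced by $D$.*

For comparison, Theorem 7.3.1 of the thesis bounds the same gap by
$$O\left(D\sqrt{\frac{2\|W-Z\|^2/(\sigma^\star)^2+\ln(Dm/\delta)}{m-1}}\right),$$
where, up to an absolute constant,
$$\frac1{\sigma^\star}=\sqrt{H\ln(DH\sqrt m)}\ \max\{\mathcal B_{\text{layer-}\ell_2},\mathcal B_{\text{preact}},\mathcal B_{\text{jac-row-}\ell_2},\mathcal B_{\text{jac-spec}},\mathcal B_{\text{output}}\}.$$
By the definitions there, $\sqrt H\,\mathcal B_{\text{preact}}$ is the maximum of the terms $d<D$ in $\Lambda$, and $\sqrt H\,\mathcal B_{\text{output}}$ is the term $d=D$. Since $\ln(DHm)\le2\ln(DH\sqrt m)$, inequality (1) implies that theorem. Both bounds are vacuous when $\Lambda=\infty$.

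## 4 Noise-resilience lemmas

Fix an example $z=(x,y)$. A *unit* of layer $d$ is a pair $u=(d,e)$, with value $g_u=e^\top g_d$.

- For $d<D$, the vector $e$ is a coordinate vector, and we put $\mu_u=|g_u|$.
- For $d=D$, we take $e=e_y-e_j$ with $j\ne y$ (or $e=y$ for a scalar output), and we put $\mu_u=g_u$.

Each layer has at most $H$ units. With $a_{u,k}=(J^{d/k})^\top e$, define
$$\nabla g_u=\big(a_{u,1}h_0^\top,\ \dots,\ a_{u,d}h_{d-1}^\top,\ 0,\dots,0\big).$$
This is the gradient of $g_u$ in the weights whenever the pre-activations below layer $d$ are nonzero. Let $\nabla h_k$ be the matrix whose $i$th row is $\mathbb 1[g_k[i]>0]\,\nabla g_{(k,e_i)}$, flattened, and let $\nabla h_0=0$. Both $h_k$ and $\nabla h_k$ depend only on the first $k$ weight matrices.

**Definition 1.** For $\rho>0$, a unit $u$ is *$\rho$-resilient* in $W$ if $\mu_u(W)>\rho\|\nabla g_u(W)\|$. Let $\ell_\rho(W,z)$ be $0$ if every unit is $\rho$-resilient, and $1$ otherwise.

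The output units ensure that $\ell_\rho$ dominates the classification error.

**Definition 2.** Put $\tau=\rho/(12\sqrt D)$. A perturbation $U$ is *$\rho$-mild* at $(W,z)$ if
$$\|a_{u,k}(W)^\top U_kM\|\le\tau\,\|a_{u,k}(W)\|\,\|M\|\tag{2}$$
for every unit $u=(d,e)$, every $k\le d$, and both $M=h_{k-1}(W+U)$ and $M=\nabla h_{k-1}(W+U)$.

**Lemma 1.** *If $U$ is $\rho$-mild at $(W,z)$, then*
$$\ell_\rho(W,z)\le\ell_{2\rho}(W+U,z)\le\ell_{3\rho}(W,z).$$

*Proof.* Write $V=W+U$ and $s_u=\|\nabla g_u(W)\|$. We prove the following claim by induction on $d$. If all units below layer $d$ are $\rho$-resilient in $W$, then each unit $u$ of layer $d$ satisfies
$$|g_u(V)-g_u(W)|\le\frac{\rho s_u}6,\qquad\|\nabla g_u(V)-\nabla g_u(W)\|\le\frac{s_u}3.\tag{3}$$

**The lower layers.** A unit $v$ below layer $d$ satisfies (3) by induction, and $\rho s_v<|g_v(W)|$. Hence
$$|g_v(V)-g_v(W)|<\tfrac16|g_v(W)|,\qquad\rho\|\nabla g_v(V)\|\le2|g_v(W)|.$$
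In particular, $g_v(V)$ and $g_v(W)$ are nonzero and have the same sign. Summing squares over the active units gives, for $0\le k<d$,
$$\|h_k(V)-h_k(W)\|\le\tfrac16\|h_k(W)\|,\qquad\max\big(\|h_k(V)\|,\ \rho\|\nabla h_k(V)\|\big)\le2\|h_k(W)\|.\tag{4}$$
For $k=0$ this is trivial, which starts the induction.

**One identity and its derivative.** All weights $P$ near $V$ have the same activation pattern as $W$ below layer $d$. So for $k\le d$,
$$g_k(P)-g_k(W)=(P_k-W_k)h_{k-1}(P)+W_kA_{k-1}\big(g_{k-1}(P)-g_{k-1}(W)\big),$$
where the last term is absent for $k=1$. Unrolling this, with the fixed vectors $a_k=a_{u,k}(W)$, gives
$$g_u(P)-g_u(W)=\sum_{k\le d}a_k^\top(P_k-W_k)\,h_{k-1}(P).\tag{5}$$
Differentiate (5) at $P=V$ and subtract $\nabla g_u(W)$:
$$\nabla g_u(V)-\nabla g_u(W)=\Big(a_k\big(h_{k-1}(V)-h_{k-1}(W)\big)^\top\Big)_{k\le d}+\sum_{k\le d}a_k^\top U_k\nabla h_{k-1}(V).\tag{6}$$

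Recall that $s_u^2=\sum_k\|a_k\|^2\|h_{k-1}(W)\|^2$. By (2), (4) and Cauchy–Schwarz, the sum in (5) at $P=V$ has absolute value at most
$$2\tau\sum_{k\le d}\|a_k\|\,\|h_{k-1}(W)\|\le2\tau\sqrt D\,s_u=\frac{\rho s_u}6.$$
The same estimate, divided by $\rho$, bounds the sum in (6) by $s_u/6$. The first term of (6) has norm at most $s_u/6$ by (4). This proves (3).

**The two inequalities.** If every unit is $3\rho$-resilient in $W$, then (3) holds for every unit, and
$$\mu_u(V)>\tfrac{17}6\rho s_u\ge2\rho\cdot\tfrac43s_u\ge2\rho\|\nabla g_u(V)\|.$$
This gives the right inequality of the lemma.

If some unit is not $\rho$-resilient in $W$, choose such a unit $u$ in the lowest possible layer. Then (3) holds for $u$, and
$$\mu_u(V)\le\tfrac76\rho s_u\le2\rho\cdot\tfrac23s_u\le2\rho\|\nabla g_u(V)\|.$$
This gives the left inequality. ∎

**Lemma 2.** *Put $L=\ln(3D^2Hm)$ and $\sigma=\tau/(2\sqrt L)$. For every $W$ and $z$, the perturbation $U\sim\mathcal N(0,\sigma^2I)$ is $\rho$-mild with probability at least $1-1/m$.*

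*Proof.* Consider one instance of (2), and condition on $U_1,\dots,U_{k-1}$. This fixes $M$. The vector $\xi=a_{u,k}(W)^\top U_kM$ is then a centered Gaussian with
$$v:=\mathbb E\|\xi\|^2=\sigma^2\|a_{u,k}(W)\|^2\|M\|^2.$$
If $v=0$, the instance holds. Otherwise, diagonalizing the covariance writes $\|\xi\|^2/v$ as a convex combination of $\chi^2_1$ variables. Jensen's inequality gives
$$\mathbb Ee^{\|\xi\|^2/(4v)}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2.$$
The instance fails only if $\|\xi\|^2>4Lv$, which has probability at most $\sqrt2e^{-L}$ by Markov's inequality. A union bound over at most $2D^2H$ instances finishes the proof. ∎

## 5 Proof of Theorem 1

**A fixed value of $\rho$.** Write $\mathbb E_{\mathcal D}$ and $\mathbb E_S$ for population and sample averages over $z$. The two lemmas hold at every example, whether or not it belongs to $S$. Therefore
$$\mathcal L_{\mathcal D}(W)\le\mathbb E_U\mathbb E_{\mathcal D}\,\ell_{2\rho}(W+U,z)+\frac1m,\qquad\mathbb E_U\mathbb E_S\,\ell_{2\rho}(W+U,z)\le\mathbb E_S\,\ell_{3\rho}(W,z)+\frac1m.\tag{7}$$

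We use the PAC-Bayesian theorem in the form of Maurer (2004). For a fixed prior $\pi$, a fixed loss $\ell\in[0,1]$ and $m\ge8$, with probability at least $1-\delta$ every posterior $Q$ satisfies
$$\mathbb E_Q(\mathbb E_{\mathcal D}-\mathbb E_S)\,\ell\le\sqrt{\frac{\mathrm{KL}(Q\|\pi)+\ln(2\sqrt m/\delta)}{2m}}.$$
Take $\ell=\ell_{2\rho}$, $\pi=\mathcal N(Z,\sigma^2I)$ and $Q=\mathcal N(W,\sigma^2I)$. The divergence is
$$\kappa=\frac{\|W-Z\|^2}{2\sigma^2}=\frac{288\,DL\,\|W-Z\|^2}{\rho^2}.$$
By (7), with probability at least $1-\delta$, every $W$ satisfies
$$\mathcal L_{\mathcal D}(W)\le\mathbb E_S\,\ell_{3\rho}(W,z)+\frac2m+\sqrt{\frac{\kappa+\ln(2\sqrt m/\delta)}{2m}}.\tag{8}$$

**The training data.** At a training example with margin at least $\gamma$, each unit $u$ of layer $d$ has $\mu_u\ge\gamma_d>0$ and
$$\|\nabla g_u\|\le\sum_{k\le d}\|a_{u,k}\|\,\|h_{k-1}\|\le2\sum_{k\le d}\zeta_{d/k}\alpha_{k-1}\le2\Lambda\mu_u.$$
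Hence
$$\mathbb E_S\,\ell_{3\rho}(W,z)\le\hat{\mathcal L}_S^\gamma(W)\qquad\text{whenever }\rho\le\frac1{7\Lambda}.\tag{9}$$

**Covering argument.** Apply (8) with confidence $\delta/m$ to each of the values $\rho=\gamma2^{-j}$, $j=1,\dots,m$. Note that $\Lambda\ge1/\gamma$ and $L\le2\ln(DHm)$.

If $1/(7\Lambda)\ge\gamma2^{-m}$, one of these values lies in $[1/(14\Lambda),1/(7\Lambda)]$. Then (8) and (9) give (1) with $D$ in place of $D^2$.

Otherwise, as long as $\|W-Z\|\ge\gamma\sqrt m\,2^{-m}$, we have $\Lambda\|W-Z\|>\sqrt m/7$. The claimed bound then exceeds $1$ for $C\ge7$.

This proves Theorem 1 for all weights except those exponentially close to $Z$.

## 6 Weights exponentially close to the initialization

The covering argument of the thesis discards large values of $1/\sigma^\star$ as vacuous, which presupposes that $\|W-Z\|$ is not tiny. Its statement nevertheless covers all $W$. We now prove (1) with no restriction on $\|W-Z\|$, by handling all noise levels at once. The counting step follows Bartlett, Maiorov and Meir (1998).

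Write $\rho=c\sigma$, where $c=24\sqrt{DL}$. For a direction $G$ in weight space, let
$$\Delta(G)=\sup_{\sigma>0}\big|(\mathbb E_{\mathcal D}-\mathbb E_S)\,\ell_{2c\sigma}(Z+\sigma G,z)\big|.$$

Fix $G$ and $z$, and take an interval of $\sigma$ on which the activation pattern below layer $d$ is constant. We count single points as intervals. For each unit $u$ of layer $d$, the functions
$$g_u\qquad\text{and}\qquad g_u^2-4c^2\sigma^2\|\nabla g_u\|^2$$
are polynomials in $\sigma$ on this interval, of degrees at most $D$ and $2D$. Their signs determine whether $u$ is active and whether it is $2c\sigma$-resilient. The roots of the nonzero polynomials cut the interval into at most $6DH+1\le7DH$ pieces. Repeating this for each layer gives at most $T=(7DH)^D$ intervals, on each of which the loss is constant.

As $\sigma$ varies, the loss therefore takes at most $2mT$ patterns on any $2m$ examples. Vapnik and Chervonenkis (1971) showed that a binary class with at most $\Pi$ patterns on $2m$ points has uniform deviation above $t$ with probability at most $4\Pi e^{-mt^2/8}$. Thus
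$$\Pr_S[\Delta(G)>t]\le8mT\,e^{-mt^2/8}.\tag{10}$$
Integrating this tail shows that $e^{m\Delta(G)^2/16}$ has mean at most $1+8mT\le9mT$ over the draw of $S$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
$$\mathbb E_{G\sim\mathcal N(0,I)}\,e^{m\Delta(G)^2/16}\le18mT/\delta.\tag{11}$$
For $G=0$ the loss is monotone in $\sigma$, so (10) holds with $T=2$. Hence, with probability at least $1-\delta/2$,
$$\Delta(0)\le\sqrt{8\ln(32m/\delta)/m}.\tag{12}$$

Assume (11) and (12). Given $W$, choose $\rho=1/(7\Lambda)$, so that (9) applies.

**Case $\|W-Z\|\le\tau$.** The perturbation $U=Z-W$ satisfies (2) by submultiplicativity of the norm. Lemma 1 and (9) give
$$\mathcal L_{\mathcal D}(W)\le\mathbb E_{\mathcal D}\,\ell_{2\rho}(Z,z)\le\hat{\mathcal L}^\gamma_S(W)+\Delta(0),$$
and (1) follows from (12).

**Case $\|W-Z\|>\tau$.** Use the change-of-measure inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^F$ with
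$$F=m\Delta^2/16,\qquad\pi=\mathcal N(0,I),\qquad Q=\mathcal N\big((W-Z)/\sigma,\,I\big).$$
The divergence is again $\kappa$, and under $Q$ the point $Z+\sigma G$ has the law of $W+U$. By (7), (9), (11) and Jensen's inequality,
$$\mathcal L_{\mathcal D}(W)\le\hat{\mathcal L}^\gamma_S(W)+\frac2m+4\sqrt{\frac{\kappa+\ln T+\ln(18m/\delta)}m}.$$
In this case $\kappa>2L\ge\ln(7DH)$, so $\ln T\le D\kappa$, and (1) follows.

Running Sections 5 and 6 with confidence $\delta/2$ each gives both assertions of Theorem 1. ∎

## 7 Comparison with the existing conditions

| | Thesis | This paper |
|---|---|---|
| Conditions on the network | four families | one inequality per unit |
| Perturbation analysis | four estimates | one identity and its derivative |
| Spectral norms of random matrices | used | not used |
| PAC-Bayesian bounds for fixed thresholds | one per group, up to about $4D$ | one |
| Thresholds chosen from the data | $O(D^2)$ | one |

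The three terms that disappear are $\mathcal B_{\text{layer-}\ell_2}$, $\mathcal B_{\text{jac-row-}\ell_2}$ and $\mathcal B_{\text{jac-spec}}$. They pay for keeping layer norms and Jacobians stable, and they are exactly the terms in which the factor $\sqrt H$ of $1/\sigma^\star$ does not cancel. Inequality (4) obtains the stability we need from the pre-activation condition itself.

The successive generalization of conditions is replaced by the choice of a lowest failing unit in Lemma 1. That unit still fails after perturbation, whatever happens in the layers above it.

## 8 Further remarks

The other two headline results of the thesis also have brief proofs. We record them for completeness and claim no new idea for either.

**Failure of uniform convergence (Theorem 9.4.1, for $\gamma\in[0,1]$).** In the linear example, each data point carries label-signed noise $\xi\sim\mathcal N(0,vI_N)$. The learned margin at that point is $4+\langle w,\xi\rangle$, where $w=\sum_{i\le m}\xi_i$. We take $v=128/(15N)$, the value used in the proof in the thesis (its setup prints $32/N$). With $b=8704/225$, the hypotheses are $\delta<1/4$ and
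$$N\ge\max\{2048\ln(6m/\delta),\ bm\ln(6m/\delta),\ 2bm\ln(2/\epsilon)\}.$$

Put $R=\|w\|^2/m$. The standard bound $\Pr[|\chi^2_N/N-1|>1/16]\le2e^{-N/2048}$ gives $8\le R\le136/15$, except with probability $\delta/3$. Condition on such a $w$. Then $\langle w,\xi_i\rangle$ is Gaussian with mean $R$, and for fresh $\xi$, $\langle w,\xi\rangle$ is Gaussian with mean $0$. Both variances are at most $vmR\le2bm/N$. Hence
$$\Pr[\langle w,\xi_i\rangle\le4]\le e^{-4N/(bm)}\le\frac{\delta}{6m},\qquad\Pr[\langle w,\xi\rangle<-3]\le e^{-9N/(4bm)}\le\epsilon.$$

So, with probability at least $1-\delta/2$, the training loss is zero, the test loss is at most $\epsilon$, and the noise-negated sample $S'$ is entirely misclassified. In particular, the generalization error satisfies $\epsilon_{\rm gen}\le\epsilon$. As the thesis observes, $S'$ has the law of $S$. Since $\delta/2+3\delta<1$, every set of samples of mass $1-\delta$ contains such a pair $S,S'$ for which the test loss is also at most $\epsilon_{\rm gen}$. Thus the tightest uniform convergence bound satisfies $\epsilon_{\text{unif-alg}}\ge1-\epsilon_{\rm gen}$.

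The thesis states this last inequality for every $\gamma\ge0$. That extension fails for very large $\gamma$, where all the losses are close to one.

**Calibration and disagreement (Theorems 11.3.1, 11.4.1 and 11.6.1).** Kirsch and Gal (2022) already gave concise probabilistic proofs. Let $q_k(X)$ be the probability that a randomly trained classifier predicts class $k$. The expected error is $1-\mathbb Eq_Y$, and the expected disagreement is $1-\mathbb E\sum_kq_k^2$.

Draw $k$ independently and uniformly from the $K$ classes, and put $q=q_k(X)$ and $I=\mathbb 1[Y=k]$. The difference of the two expectations is
$$K\,\mathbb E[q(q-I)]=K\,\mathbb E\big[q\,(q-\mathbb E[I\mid q])\big].$$
Its absolute value is at most $K\,\mathbb E\big|q-\mathbb E[I\mid q]\big|$. This is the class-aggregated calibration error, which vanishes for a calibrated ensemble.

## 9 Conclusion

The deterministic PAC-Bayesian bound of the thesis follows from the classical margin argument once each unit is measured against its own gradient. The dependence on small pre-activations remains, and we make no claim that the bound is numerically small. A natural next question is whether Lemma 1 has an equally short version in which a small fraction of the units may change sign.
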